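\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\overline{\Psi}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{frontmatter}

\title{VPNets: A short proof of the approximation theorems for source-free dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of Zhu, Zhu, Zhang, Tang and Liu that R-VPNets and LA-VPNets approximate the flow map of any time-dependent source-free $C^1$ vector field, uniformly on compact sets. The main observation is that only the diagonal of the Jacobian of the field has to be approximated, and the Stone--Weierstrass theorem does this. One scalar inequality then carries the approximation from the field to its flow. The proof treats both architectures together, in every dimension and for every continuous non-polynomial activation function.
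\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A neural network that learns a dynamical system from data can be designed to share the geometric structure of that system. Such a design restricts the maps the network can represent, so it calls for its own approximation theorem. For symplectic networks, theorems of this kind are given in \cite{jin2020,tapley2024}.

For a source-free system, that is, one whose vector field has zero divergence, the relevant structure is the preservation of volume. Zhu, Zhu, Zhang, Tang and Liu \cite{vpnets} introduced two volume-preserving architectures, R-VPNet and LA-VPNet. Their main result is that each can approximate every source-free flow map. For R-VPNets they smooth the vector field and invoke a result of Zhu, Jin and Tang \cite{zhu2022} on smooth flows.\footnote{That result requires the smoothed field to be source-free. The smoothing by a neural network in \cite{vpnets} does not ensure this, although mollification would. The proof given here needs no smoothing.} That result is obtained in three stages: for fields that are separable Hamiltonian in two variables, for fields that are Hamiltonian in two variables, and for general source-free fields, which are sums of the latter \cite{feng1995}. The extension to LA-VPNets takes three more lemmas, two of them on matrix factorizations.

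The closest work outside machine learning concerns approximation by shears. Anders\'en \cite{andersen1990} wrote polynomial source-free fields as sums of shear fields; see the survey \cite{forstneric2021}. Quispel and McLaren \cite{quispel2003} split trigonometric fields in this way, and Zentner \cite[Theorem 3.3]{zentner2018} used Fourier series to approximate volume-preserving isotopies of a torus by shears. Related density results are proved with Lie brackets \cite{berger2022,agrachev2026,cai2026}. The most direct route to the VPNet theorems that we can assemble from this literature is Zentner's. On $\R^D$ it first requires a periodic source-free replacement for the given field, which one can build from a skew-symmetric potential and a cut-off. It then compares flows three times: on freezing time, on truncating the Fourier series, and on splitting the sum. Finally, the resulting oblique shears must be expressed through network modules.

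We keep the idea of splitting into shears and shorten each step:
\begin{itemize}
\item We decompose the given $C^1$ field directly, by approximating the $D-1$ continuous functions $\partial_2f_2,\dots,\partial_Df_D$ in the uniform norm. No potential, cut-off, Fourier series or Lie bracket is needed.
\item We replace all comparisons of flows by one inequality for the distance from the target flow to the networks. This inequality requires no error estimate that is uniform in time.
\item We replace the matrix factorizations for LA-VPNets by an explicit product of two matrices.
\end{itemize}
Several ingredients are borrowed. Treating the diagonal and off-diagonal parts of a field separately is familiar from integrators for polynomial fields \cite{mclachlan2008,xue2012}. Conjugating modules by linear maps appears in \cite[Lemma 2]{zhu2022} and \cite[Lemma 4]{vpnets}, and both papers use closure under composition. The distance argument is the classical one for flow-invariant sets \cite{brezis1970,redheffer1972}, applied here in a space of maps. Our contribution is the proof of Lemma \ref{lem:field}, which we have not seen elsewhere, and the short argument built around it.

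Section \ref{sec:arch} recalls the architectures. Section \ref{sec:approx} states and proves the theorems, and Section \ref{sec:concl} comments on the scope of the proof.

\section{The VPNet architectures}\label{sec:arch}
The definitions in this section are those of \cite{vpnets}. For $x\in\R^D$ and $1\le i<j\le D+1$, let $x[i:j]=(x_i,\dots,x_{j-1})^\top$, and let $\overline{x[i:j]}$ be the vector of the remaining components. Each update displayed below changes the block $x[i:j]$ and leaves the other components fixed.

The activation function $\sigma:\R\to\R$ acts componentwise. We assume only that it is continuous and not a polynomial. This covers ReLU, sigmoid and $\tanh$, the activations named in \cite{vpnets}. Some assumption is necessary, since an affine $\sigma$ produces only affine networks.

\subsection{Residual modules}
A residual module is an update
\begin{equation*}
x[i:j]\ \longmapsto\ x[i:j]+a\,\sigma\big(K\,\overline{x[i:j]}+b\big),
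\end{equation*}
where the matrices $a,K$ and the vector $b$ have compatible sizes and the hidden width is arbitrary.

\begin{definition}
An R-VPNet is a finite composition of residual modules. These networks form the set $\Psi_R$.
\end{definition}

\subsection{Linear modules and activation modules}
Let $L^{i:j}$ consist of the $D\times D$ matrices of the linear updates
\begin{equation*}
x[i:j]\ \longmapsto\ x[i:j]+W\,\overline{x[i:j]},
\end{equation*}
with $W$ arbitrary. A linear module is a map $x\mapsto S_1\cdots S_Mx+b$, where $M$ and $b\in\R^D$ are arbitrary and each $S_m$ belongs to some $L^{i:j}$. An activation module is an update
\begin{equation*}
x[i:j]\ \longmapsto\ x[i:j]+a\,\sigma\big(\overline{x[i:j]}\big),
\end{equation*}
with an arbitrary matrix $a$.

\begin{definition}
An LA-VPNet is a map $l_{N+1}\circ A_N\circ l_N\circ\cdots\circ A_1\circ l_1$ with linear modules $l_n$ and activation modules $A_n$. These networks form the set $\Psi_{LA}$.
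\end{definition}

Two adjacent linear modules merge into one, so $\Psi_{LA}$, like $\Psi_R$, is closed under composition. The identity is a module of every type, so every linear module belongs to $\Psi_{LA}$.

\section{Approximation results of VPNets}\label{sec:approx}
We write $|x|=\max_i|x_i|$ and $\norm{F}_U=\sup_{x\in U}|F(x)|$. Let $f\in C^1([0,+\infty)\times\R^D;\R^D)$ satisfy $\dive_yf=0$, and let $\tau,T\ge0$. Suppose that for every $x\in U$ the solution of
\begin{equation*}
\frac{d}{ds}y(s)=f(s,y(s)),\qquad y(\tau)=x,
\end{equation*}
exists on $[\tau,\tau+T]$. Then $\phi_{\tau,T,f}(x)=y(\tau+T)$ defines a flow map on $U$, and $\mathcal{VF}(U)$ denotes the set of all maps obtained in this way. The following are Theorems 1 and 2 of \cite{vpnets}.

\begin{theorem}[R-VPNets]\label{thm:R}
Let $U\subset\R^D$ be compact, $\phi\in\mathcal{VF}(U)$ and $\varepsilon>0$. Then $\norm{\phi-\psi}_U<\varepsilon$ for some $\psi\in\Psi_R$.
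\end{theorem}

\begin{theorem}[LA-VPNets]\label{thm:LA}
Let $U\subset\R^D$ be compact, $\phi\in\mathcal{VF}(U)$ and $\varepsilon>0$. Then $\norm{\phi-\psi}_U<\varepsilon$ for some $\psi\in\Psi_{LA}$.
\end{theorem}

\subsection{Proofs}
Apart from the continuous dependence of solutions on initial data, we use two classical facts about scalar functions.

\begin{proposition}[Stone--Weierstrass {\cite[Theorem 7.32]{rudin1976}}]\label{pro:SW}
An algebra of real continuous functions on a compact set $Q\subset\R^n$ that separates points and has no common zero is uniformly dense in $C(Q)$.
\end{proposition}

\begin{proposition}[One hidden layer \cite{leshno1993}]\label{pro:UAT}
If $\sigma$ is continuous and not a polynomial, then every continuous function on $\R^n$ is a limit, uniformly on compact sets, of linear combinations of the functions $\sigma(k\cdot x+b)$ with $k\in\R^n$ and $b\in\R$.
\end{proposition}

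Let $\Psi$ be either $\Psi_R$ or $\Psi_{LA}$, and let $\cl$ be its closure in $C(\R^D;\R^D)$ for uniform convergence on compact sets. Let $e_1,\dots,e_D$ be the standard basis. A \emph{coordinate shear} is a map $\id+g\,e_i$, where $g:\R^D\to\R$ is continuous and independent of $x_i$. Composing two coordinate shears with the same $i$ adds their functions $g$. For any invertible affine map $l(x)=Px+p$, we have
\begin{equation}\label{eq:conj}
l^{-1}\circ(\id+g\,e_i)\circ l=\id+(g\circ l)\,P^{-1}e_i .
\end{equation}
The architectures enter only through the first lemma.

\begin{lemma}\label{lem:shear}
The set $\cl$ is closed under composition and contains every coordinate shear.
\end{lemma}
\begin{proof}
Let $F_n,G_n\in\Psi$ converge to $F,G$, and let $U$ be compact. The sets $G_n(U)$ and $G(U)$ lie in one compact set $V$, on which $F$ is uniformly continuous. Hence
\begin{equation*}
\norm{F_n\circ G_n-F\circ G}_U\le\norm{F_n-F}_V+\norm{F\circ G_n-F\circ G}_U\to0,
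\end{equation*}
which proves the first claim.

For the second, apply Proposition \ref{pro:UAT} in the variables other than $x_i$. Since composition adds the functions $g$, it suffices to show that $\Psi$ contains each map
\begin{equation*}
u(x)=x+c\,\sigma(k\cdot x+b)\,e_i,\qquad b,c\in\R,\quad k\in\R^D,\quad k_i=0 .
\end{equation*}
This is a residual module, so $u\in\Psi_R$. If $k=0$, then $u$ is a translation and lies in $\Psi_{LA}$. Otherwise choose $j$ with $k_j\ne0$, so that $j\neq i$, and put
\begin{equation*}
S_1x=x-\frac{x_i}{k_j}e_j,\qquad S_2x=x+(k\cdot x)e_i,\qquad l(x)=S_2S_1x+be_i,\qquad A(y)=y-\frac{c}{k_j}\sigma(y_i)e_j .
\end{equation*}
Here $S_1^{\pm1}\in L^{j:j+1}$ and $S_2^{\pm1}\in L^{i:i+1}$, so $l$ and $l^{-1}$ are linear modules, and $A$ is an activation module. Since $l(x)_i=k\cdot x+b$ and $S_2S_1e_i=-e_j/k_j$, formula \eqref{eq:conj} gives $u=l^{-1}\circ A\circ l\in\Psi_{LA}$.
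\end{proof}

Call a continuous vector field $w$ \emph{admissible} if $\id+hw\in\cl$ for all $h\in\R$. Real multiples of admissible fields are admissible. By Lemma \ref{lem:shear}, so is $g\,e_i$ whenever $g$ is continuous and independent of $x_i$. The next lemma is the main step.

\begin{lemma}\label{lem:field}
Let $v\in C^1(\R^D;\R^D)$ satisfy $\dive v=0$, let $Q=[-r,r]^D$ with $r>0$, and let $\delta>0$. Then there are admissible fields $w^1,\dots,w^M$ with $\norm{v-(w^1+\cdots+w^M)}_Q\le\delta$.
\end{lemma}
\begin{proof}
For $2\le i\le D$ and $k\in(0,\infty)^D$, consider the field
\begin{equation*}
w^{i,k}(x)=\exp(k\cdot x)\Big(\frac{e_i}{k_i}-\frac{e_1}{k_1}\Big).
\end{equation*}
Put $Px=x+(k_i/k_1)x_ie_1$ and $g(y)=k_i^{-1}\exp\big(\sum_{j\ne i}k_jy_j\big)$. By \eqref{eq:conj},
\begin{equation*}
\id+hw^{i,k}=P^{-1}\circ(\id+hg\,e_i)\circ P .
\end{equation*}
This is a composition of three coordinate shears, so $w^{i,k}$ is admissible.

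Write $\diag v=(\partial_1v_1,\dots,\partial_Dv_D)^\top$ for the diagonal of the Jacobian. Then
\begin{equation*}
\diag v=\sum_{i=2}^D(\partial_iv_i)\,(e_i-e_1),\qquad \diag w^{i,k}=\exp(k\cdot x)\,(e_i-e_1),
\end{equation*}
where the first identity uses $\dive v=0$. The functions $\exp(k\cdot x)$ with $k\in(0,\infty)^D$ span an algebra that separates points and has no common zero. By Proposition \ref{pro:SW}, each $\partial_iv_i$ is within $\delta/(rD)$ of an element of this algebra on $Q$. Thus there is a finite linear combination $w$ of the fields $w^{i,k}$ such that $z=v-w$ satisfies $\norm{\diag z}_Q\le\delta/r$.

The function $g_i(x)=z_i(x-x_ie_i)$ is continuous and independent of $x_i$, and $|z_i-g_i|\le\delta$ on $Q$ by the mean value theorem. So $w+\sum_{i=1}^Dg_ie_i$ is a sum of admissible fields within $\delta$ of $v$ on $Q$.
\end{proof}

It follows that networks can imitate an Euler step to first order.

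\begin{lemma}\label{lem:step}
For $v$ and $Q$ as in Lemma \ref{lem:field}, we have $\inf_{\chi\in\cl}\norm{\id+hv-\chi}_Q=o(h)$ as $h\downarrow0$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $w^1,\dots,w^M$ from Lemma \ref{lem:field}. Set $x^0=x$ and $x^m=x^{m-1}+hw^m(x^{m-1})$. The map $\chi_h:x\mapsto x^M$ lies in $\cl$ by Lemma \ref{lem:shear}. By induction on $m$, we have $x^m\to x$ uniformly for $x\in Q$ as $h\downarrow0$. Since each $w^m$ is uniformly continuous on compact sets,
\begin{equation*}
\chi_h(x)=x+h\sum_{m=1}^Mw^m(x^{m-1})=x+h\sum_{m=1}^Mw^m(x)+o(h)
\end{equation*}
uniformly on $Q$. Hence $\limsup_{h\downarrow0}h^{-1}\norm{\id+hv-\chi_h}_Q\le\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:R} and \ref{thm:LA}]
Write $\phi=\phi_T$, where $\phi_t=\phi_{\tau,t,f}$, and put $f^t=f(\tau+t,\cdot)$. The map $(t,x)\mapsto\phi_t(x)$ is continuous on $[0,T]\times U$. Choose $r$ with $\norm{\phi_t}_U\le r-1$ for all $t\in[0,T]$, and let $\Lambda$ be a common Lipschitz constant of the fields $f^t$, $t\in[0,T]$, on $Q=[-r,r]^D$. The function
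\begin{equation*}
d(t)=\inf_{\psi\in\cl}\norm{\phi_t-\psi}_U=\inf_{\psi\in\Psi}\norm{\phi_t-\psi}_U
\end{equation*}
is continuous, because $|d(t)-d(s)|\le\norm{\phi_t-\phi_s}_U$, and $d(0)=0$. We must show that $d(T)=0$.

Fix $t<T$ with $d(t)<1$, and let $E_h=\id+hf^t$ for $0<h\le T-t$. Take $\chi,\psi\in\cl$ with $\norm{\phi_t-\psi}_U<1$. Then $\psi(U)\subset Q$ and $\chi\circ\psi\in\cl$. Inserting $E_h\circ\phi_t$ and $E_h\circ\psi$ between $\phi_{t+h}$ and $\chi\circ\psi$, we find
\begin{equation*}
d(t+h)\le\norm{\phi_{t+h}-E_h\circ\phi_t}_U+(1+\Lambda h)\norm{\phi_t-\psi}_U+\norm{E_h-\chi}_Q .
\end{equation*}
The first term is the norm of $\int_t^{t+h}(f^s\circ\phi_s-f^t\circ\phi_t)\,ds$, which is $o(h)$ by uniform continuity. Taking the infimum over $\psi$ and $\chi$ and applying Lemma \ref{lem:step} to $v=f^t$ gives
\begin{equation}\label{eq:dini}
d(t+h)\le(1+\Lambda h)\,d(t)+o(h)\qquad(h\downarrow0).
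\end{equation}

Now let $0<\eta<1$ and $\rho(t)=\eta\exp\big((\Lambda+1)(t-T)\big)$. Since $d$ is continuous and $d(0)=0$, there is a largest $t\in[0,T]$ with $d(t)\le\rho(t)$. If $t<T$, then \eqref{eq:dini} applies at this $t$. As $\rho(t)>0$, for small $h>0$ it yields
\begin{equation*}
d(t+h)\le(1+\Lambda h)\rho(t)+h\rho(t)\le\rho(t+h),
\end{equation*}
contradicting the choice of $t$. Hence $t=T$ and $d(T)\le\eta$. Letting $\eta\to0$ proves both theorems.
\end{proof}

For the three activations named in \cite{vpnets}, Proposition \ref{pro:UAT} need not be quoted. By Proposition \ref{pro:SW}, it is enough to approximate $\exp(s)$ on bounded intervals by linear combinations of the functions $\sigma(\lambda s+b)$. For the sigmoid $\mathrm{Sig}(s)=1/(1+\exp(-s))$, use $\exp(b)\,\mathrm{Sig}(s-b)\to\exp(s)$ as $b\to\infty$. For $\tanh$, use $2\,\mathrm{Sig}(s)=1+\tanh(s/2)$, and for ReLU use piecewise linear interpolation. In these cases Stone--Weierstrass is the only approximation theorem behind the proof.

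\section{Conclusions and future works}\label{sec:concl}
Both VPNet approximation theorems follow from one application of the Stone--Weierstrass theorem to the diagonal of the Jacobian, together with the inequality \eqref{eq:dini}. Since the networks enter only through Lemma \ref{lem:shear}, the same proof applies to any family of continuous maps that is closed under composition and approximates the coordinate shears on compact sets.

Like the original theorems, the result is qualitative. Bounds on depth and width would require control of the number and size of the terms in Lemma \ref{lem:field}, and we leave this question open.

\end{document}
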